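\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Cs}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\Fb}{\widehat{\mathcal F}}
\newcommand{\K}{\mathcal K}
\newcommand{\Reg}{\mathcal R}
\newcommand{\St}{\mathcal S}
\newcommand{\US}{\mathcal{US}}
\newcommand{\FR}{\mathcal{FR}}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\nF}[1]{\|#1\|_{\F}}

\title{The Cost of Stability in Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saha, Jain and Tewari showed that an online algorithm with sublinear regret can be turned into a stable one. Their conversion batches the losses and worsens the rate polynomially. We remove this loss entirely for every symmetric loss class. This covers Lipschitz losses on a compact metric space, binary classification and, by linearization, online convex programming in any norm. Every achievable concave regret bound $\rho(T)$ is achieved, with the same constant, by an anytime algorithm whose $t$-th step has length at most $4(\rho(t)-\rho(t-1))$. For a fixed horizon, the exact minimax algorithm is itself stable: its total movement is at most $32$ times the minimax regret. We deduce the optimal regret under every movement budget, up to universal constants. Without symmetry, we show that batching cannot be improved in general. For each rate from $\sqrt T$ to $T$ we construct one problem on which batching is optimal, up to constants, at all horizons and budgets. In particular, some full-information problem has minimax regret $\Theta(\sqrt T)$ although every algorithm attaining this rate moves $\Omega(T)$, even when movement is measured only through expected losses.
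\end{abstract}

\section{Introduction}
\label{sec:intro}

Stability explains generalization and characterizes learnability for iid data \cite{BE02,SSSS10}. For adversarial data, a general connection was given by Saha, Jain and Tewari \cite{SJT12}. They consider three conditions on an online algorithm: sublinear regret, sublinear total movement (\emph{online stability}), and sublinear \emph{forward regret}, which is the regret obtained by scoring each decision on the preceding loss. They observe that for a stable algorithm the other two conditions are equivalent. Their main structural theorem says that any algorithm with sublinear regret can be converted into one that meets all three conditions, with no convexity assumption.

The conversion repeats each decision for $B$ rounds, and this is expensive. Regret $T^\alpha$ becomes $B^{1-\alpha}T^\alpha$, in exchange for movement $T/B$. With the best $B$, the sum of the two is of order $T^{1/(2-\alpha)}$, so $\sqrt T$ becomes $T^{2/3}$. Better results are known for particular problems. For convex problems on centrally symmetric sets, the universality of regularization \cite{SST11,GSJ24} gives stable algorithms within a logarithmic or constant factor of a power-law bound on the minimax regret. We ask whether stability has to cost anything at all.

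Call a loss class \emph{symmetric} if the negative of each loss is, up to an additive constant, a mixture of losses in the class. The class of all $L$-Lipschitz functions is an example. Write $V_T$ for the minimax regret. We prove four results.

First, for symmetric classes the conversion can be made \textbf{lossless} (Theorem~\ref{thm:anytime}). If some algorithm has regret at most $\rho(T)$ for all $T$, with $\rho$ concave, then another has regret at most $\rho(T)$, total movement at most $4\rho(T)$ and forward regret at most $5\rho(T)$. Each of its individual steps is also small. Regret bounds that depend on the comparator are preserved as well.

Second, for symmetric classes the \textbf{minimax algorithm is stable} (Theorem~\ref{thm:minimax}). Backward induction, with ties broken arbitrarily, has regret exactly $V_T$ and movement at most $32V_T$. Saha et al.\ point to the lack of a canonical scheme whose stability reflects online learnability. For symmetric classes, backward induction is stable whenever the class is learnable.

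Third, we find the \textbf{whole trade-off} for each symmetric class (Theorem~\ref{thm:budget}). Under a movement budget $S$, the optimal regret is within universal constants of $TV_m/m$, where $m\le T$ is the longest horizon with $V_m\le S$. If $V_n\asymp n^\alpha$, this is $T^\alpha+TS^{1-1/\alpha}$, whereas the batching bound is $TS^{\alpha-1}$.

Fourth, \textbf{symmetry cannot be dropped} (Theorem~\ref{thm:lower}). For every $\alpha\in[1/2,1)$ there is a class with $V_T\asymp T^\alpha$ whose optimal regret under budget $S$ is of order $TS^{\alpha-1}$ for all $1\le S\le T$. For that class, no algorithm with the optimal regret rate is stable.

Section~\ref{sec:prelim} contains the main tool and Section~\ref{sec:setup} the learning model. Section~\ref{sec:related} discusses earlier work. The lossless results are in Section~\ref{sec:method} and the trade-off is in Section~\ref{sec:budget}. Section~\ref{sec:examples} gives examples, Section~\ref{sec:lower} treats asymmetric classes, and Section~\ref{sec:conclusion} concludes.

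\section{Symmetric Losses and Convex Potentials}
\label{sec:prelim}

Let $\K$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $\mathcal E$ be the space of continuous affine functions on $\K$. A loss class is a nonempty set $\F\subseteq\mathcal E$. This framework includes non-convex problems. Given continuous losses on a compact metric space $\Cs$, take $\K$ to be the probability measures on $\Cs$ with the weak topology, and put $\ell(p)=\E_{w\sim p}\ell(w)$.

\begin{definition}
The \emph{loss distance} between $p,q\in\K$ is $\nF{p-q}=\sup_{\ell\in\F}|\ell(p)-\ell(q)|$. We assume that $D=\sup_{p,q}\nF{p-q}$ is finite. Let $\Fb=\{f+c: f\in\operatorname{conv}\F,\ c\in\RR\}$. The class $\F$ is \emph{symmetric} if $-\F\subseteq\Fb$, or equivalently $-\Fb=\Fb$.
\end{definition}

No symmetry is required of $\K$. The loss distance is the quantity controlled by uniform stability in the iid setting \cite{BE02}. If the losses are $L$-Lipschitz for a metric on $\Cs$, then every coupling of $w\sim p$ and $w'\sim q$ satisfies
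\begin{equation}
\label{eq:weakest}
\nF{p-q}\le L\,\E\operatorname{dist}(w,w').
\end{equation}
Hence lower bounds in the loss distance apply to every such metric. Section~\ref{sec:examples} shows that, for the Lipschitz and convex Lipschitz classes, our upper bounds also apply to the metric movement studied in \cite{SJT12}.

\begin{definition}
A \emph{potential} is a convex function $U:\mathcal E\to\RR$ with $U(Y+c)=U(Y)-c$ for all constants $c$. A decision $p\in\K$ is \emph{admissible} for a pair of potentials $(U,U')$ at $Y$ if
\begin{equation}
\label{eq:adm}
\ell(p)+U'(Y+\ell)\le U(Y)\qquad\text{for all }\ell\in\F.
\end{equation}
\end{definition}

The left side of \eqref{eq:adm} is convex in $\ell$ and is unchanged by adding a constant to $\ell$. So \eqref{eq:adm} extends to all $\ell\in\Fb$. The following lemma shows that potentials which decrease slowly in time force consecutive decisions to be close.

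\begin{lemma}
\label{lem:stable}
Let $\F$ be symmetric, and let $U,U',U''$ be potentials with $U\le U'+\lambda$ and $U'\le U''+\lambda'$ everywhere. Let $\ell\in\Fb$. If $p$ is admissible for $(U,U')$ at $Y$ and $p'$ is admissible for $(U',U'')$ at $Y+\ell$, then
\[
\nF{p'-p}\le3\lambda+\lambda'.
\]
\end{lemma}
\begin{proof}
Fix $h\in\Fb$. The point $Y$ is the average of $Y+\ell+h$, $Y-\ell$ and $Y-h$. Therefore
\begin{align*}
h(p')&\le U'(Y+\ell)-U'(Y+\ell+h)+\lambda'\\
&\le U'(Y+\ell)+U'(Y-\ell)+U'(Y-h)-3U'(Y)+\lambda'\\
&\le h(p)+3U(Y)-3U'(Y)+\lambda'\ \le\ h(p)+3\lambda+\lambda'.
\end{align*}
The first line uses admissibility of $p'$ and $U''\ge U'-\lambda'$. The second uses convexity of $U'$. The third applies \eqref{eq:adm} to $\ell$, $-\ell$ and $-h$. The same bound holds with $-h$ in place of $h$.
\end{proof}

\section{Setup}
\label{sec:setup}

In round $t$ an algorithm $\A$ chooses $p_t\in\K$ as a function of $\ell_1,\dots,\ell_{t-1}$. It then sees $\ell_t\in\F$ and pays $\ell_t(p_t)$. For a randomized learner on $\Cs$ facing an oblivious adversary, $p_t$ is the law of the point played and $\ell_t(p_t)$ is the expected loss. Put $Y_t=\ell_1+\dots+\ell_t$. The regret to $q\in\K$, the regret, and the minimax regret are
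\[
\Reg_\A(T,q)=\sup_{\ell_1,\dots,\ell_T}\sum_{t=1}^T[\ell_t(p_t)-\ell_t(q)],\qquad
\Reg_\A(T)=\sup_q\Reg_\A(T,q),\qquad V_T=\inf_\A\Reg_\A(T).
\]
Both $\Reg_\A(T)$ and $V_T$ are nonnegative and nondecreasing in $T$. Indeed, $\Reg_\A(1)\ge0$. If $q$ minimizes $Y_T$, then $\ell_s(p_{T+1})\ge\ell_s(q)$ for some $s\le T$, and the adversary can play this $\ell_s$ again.

A \emph{regret profile} is a sequence of functions $\rho_t:\K\to\RR\cup\{+\infty\}$, $t\ge0$. Its conditional values are
\begin{equation}
\label{eq:value}
U_t(Y)=\inf_{\B}\ \sup_{s\ge0}\ \sup_{\ell_1,\dots,\ell_s\in\F}\ \sup_{q\in\K}\
\Big\{\sum_{i=1}^s[\ell_i(p_i)-\ell_i(q)]-Y(q)-\rho_{t+s}(q)\Big\},
\end{equation}
where $p_1,p_2,\dots$ are the decisions of the algorithm $\B$. The next lemma is standard dynamic programming.

\begin{lemma}
\label{lem:dp}
Suppose that $U_0(0)<\infty$ and that $\rho_\tau$ is not identically $+\infty$. Then $U_0,\dots,U_\tau$ are potentials. For each $1\le t\le\tau$ and each $Y$, some decision is admissible for $(U_{t-1},U_t)$ at $Y$.
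\end{lemma}
\begin{proof}
Taking $s=\tau-t$ shows that $U_t>-\infty$ for $t\le\tau$. Also $U_t(Y)\le U_t(Y')+\max_\K|Y-Y'|$, so $U_t$ is finite everywhere if it is finite at one point. In particular $U_0$ is finite.

Suppose $U_{t-1}$ is finite, and let $\B$ attain $U_{t-1}(Y)$ within $\delta>0$. Let $p$ be its first decision. The continuation of $\B$ after a first loss $\ell$ shows that
\[
\ell(p)+U_t(Y+\ell)\le U_{t-1}(Y)+\delta\qquad\text{for all }\ell\in\F.
\]
Thus $U_t$ is finite. The decisions satisfying this condition form nonempty closed sets that shrink as $\delta\downarrow0$. By compactness they have a common point, which is admissible.

The identity $U_t(Y+c)=U_t(Y)-c$ is clear. The expression in braces in \eqref{eq:value} is jointly affine in $Y$ and the decisions. Taking convex combinations of near-optimal algorithms for $Y$ and $Y'$ therefore proves convexity.
\end{proof}

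An algorithm \emph{follows} the profile if each $p_t$ is admissible for $(U_{t-1},U_t)$ at $Y_{t-1}$. Summing \eqref{eq:adm} and using $U_t(Y)\ge-Y(q)-\rho_t(q)$ gives
\begin{equation}
\label{eq:follow}
\sum_{s=1}^t[\ell_s(p_s)-\ell_s(q)]\le U_0(0)+\rho_t(q)
\end{equation}
for such an algorithm, even if the losses are taken from $\Fb$.

For a fixed horizon $T$, take $\rho_T=0$ and $\rho_t=+\infty$ for $t\ne T$. Then $U_t=W_{T-t}$, where
\[
W_n(Y)=\inf_\B\sup_{\ell_1,\dots,\ell_n}\sup_q\Big\{\sum_{i=1}^n[\ell_i(p_i)-\ell_i(q)]-Y(q)\Big\},\qquad W_n(0)=V_n .
\]
These functions satisfy the backward induction equation
\begin{equation}
\label{eq:bellman}
W_n(Y)=\min_{p\in\K}\sup_{\ell\in\F}\,[\ell(p)+W_{n-1}(Y+\ell)].
\end{equation}
Here ``$\ge$'' is Lemma~\ref{lem:dp}, and ``$\le$'' follows by playing $p$ and continuing near-optimally. We call any algorithm that follows this profile a \emph{minimax algorithm} for horizon $T$. In each round it plays an arbitrary minimizer in \eqref{eq:bellman}.

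\section{Related Work}
\label{sec:related}

Ross and Bagnell \cite{RB11} gave stability conditions that suffice for online learnability, and proved a converse for binary classification. Our starting point is the general converse of Saha, Jain and Tewari \cite[Section 5.1]{SJT12}. For $L$-Lipschitz losses on a set of diameter $D_0$, their batched algorithm has regret at most $B\,\Reg_\A(\lfloor T/B\rfloor)+LD_0B$ and metric movement at most $D_0T/B$. Batching is also the standard general tool for policy regret \cite{ADT12,BS20}.

The closest positive results concern the universality of regularization. Srebro, Sridharan and Tewari \cite{SST11} consider centrally symmetric convex sets of decisions and gradients. They show that a bound $V_n\le Cn^\alpha$ for all $n$ yields a mirror descent algorithm with regret $O(CT^\alpha\log^2T)$. For such sets in $\RR^d$, Gatmiry, Schneider and Jegelka \cite{GSJ24} show that Follow-The-Regularized-Leader attains the optimal asymptotic coefficient of $\sqrt T$ up to a universal constant. These algorithms are stable because their regularizers are uniformly convex. Our results lose no factor in the regret, compare with $V_T$ at the given horizon, and allow non-convex problems and asymmetric decision sets. Daskalakis and Golowich \cite{DG22} construct stable proper learners for online regression in the realizable case.

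Sharp trade-offs are known for particular problems. Experts can be learned at the optimal rate with few switches \cite{KV05}, and Altschuler and Talwar \cite{AT18} study the full range of switching budgets. For a Euclidean ball, Wang, Wan, Yang and Zhang \cite{WWYZ21} show that the optimal regret under a movement budget $S\ge1$ is $\Theta(\sqrt T+T/S)$. Theorem~\ref{thm:budget} extends this to all symmetric classes. Its lower bound uses the familiar device of repeating each loss. Batching is known to be optimal when every change of action is counted and the adversary is adaptive \cite{CYLK20}, and up to logarithms under bandit feedback \cite{DDKP14}. Theorem~\ref{thm:lower} holds with full information and an oblivious adversary, and it charges only for changes in expected loss.

Conditional values and admissibility are taken from the relaxation framework of Rakhlin, Shamir and Sridharan \cite{RSS12}. Achievable comparator-dependent bounds are studied in \cite{FRS15}, and explicit potentials for such bounds under switching costs appear in \cite{ZCP22}. The idea that an extremal function inherits smoothness from a martingale inequality goes back to Pisier \cite{Pis75}. It underlies \cite{SST11,FRS18}, and Lemma~\ref{lem:stable} is in the same spirit. Lemma~\ref{lem:loo} is a discrete analogue of the B\'enilan--Crandall estimate for homogeneous evolution equations \cite{BC81}. Section~\ref{sec:lower} uses the dual form of the minimax regret due to Abernethy, Agarwal, Bartlett and Rakhlin \cite{AABR09}.

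\section{Three conditions with no loss in regret}
\label{sec:method}

Besides regret, we use the following quantities from \cite{SJT12}. Each is taken in the worst case over loss sequences.
\begin{itemize}
\item \textbf{Online Stability}: $\St_\A(T)=\sup\sum_{t=1}^T\nF{p_{t+1}-p_t}$. The per-round version, \textbf{Uniform Stability}, is $\US_\A(t)=\sup\nF{p_{t+1}-p_t}$. The algorithm is stable if $\St_\A(T)=o(T)$, and uniformly stable if $\US_\A(t)=o(1)$.
\item \textbf{Forward Regret}: $\FR_\A(T)=\sup\max_q\sum_{t=1}^T[\ell_t(p_{t+1})-\ell_t(q)]$.
\end{itemize}
An algorithm designed for horizon $T$ sets $p_{T+1}=p_T$. Since $|\ell_t(p_{t+1})-\ell_t(p_t)|\le\nF{p_{t+1}-p_t}$, we have, as in \cite{SJT12},
\begin{equation}
\label{eq:forward}
|\FR_\A(T)-\Reg_\A(T)|\le\St_\A(T).
\end{equation}

\subsection{Lossless conversion of an arbitrary algorithm}

\begin{theorem}
\label{thm:anytime}
Let $\F$ be symmetric and let $(\rho_t)$ be a real-valued regret profile. Suppose that an algorithm $\A$ satisfies $\Reg_\A(t,q)\le\rho_t(q)$ for all $t\ge0$ and $q\in\K$. Put
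\[
\lambda_t=\sup_{s\ge t}\ \sup_{q\in\K}\ [\rho_s(q)-\rho_{s-1}(q)].
\]
Then there is an algorithm $\A'$ such that, for all $t\ge1$ and $q\in\K$,
\[
\Reg_{\A'}(t,q)\le\rho_t(q)\qquad\text{and}\qquad\US_{\A'}(t)\le4\lambda_t .
\]
In particular, if $\rho$ is concave and $\Reg_\A(t)\le\rho(t)$ for all $t\ge0$, then one algorithm $\A'$ satisfies, for all $T\ge1$,
\[
\Reg_{\A'}(T)\le\rho(T),\qquad\US_{\A'}(T)\le\frac{4\rho(T)}T,\qquad
\St_{\A'}(T)\le4\rho(T),\qquad\FR_{\A'}(T)\le5\rho(T).
\]
\end{theorem}
\begin{proof}
The algorithm $\A$ shows that $U_0(0)\le0$. By Lemma~\ref{lem:dp}, there is an algorithm $\A'$ that follows the profile forever.

\textbf{Regret}: The bound is \eqref{eq:follow}.

\textbf{Stability}: We have $-\rho_{t-1+s}\le-\rho_{t+s}+\lambda_t$ for all $s\ge0$. Thus \eqref{eq:value} gives $U_{t-1}\le U_t+\lambda_t$. Lemma~\ref{lem:stable}, applied to $U_{t-1},U_t,U_{t+1}$, gives
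\[
\nF{p_{t+1}-p_t}\le3\lambda_t+\lambda_{t+1}\le4\lambda_t.
\]
For concave $\rho$ we have $\lambda_t=\rho(t)-\rho(t-1)$. These increments are nonincreasing, and their sum up to $T$ is $\rho(T)-\rho(0)\le\rho(T)$. This gives both stability bounds.

\textbf{Forward Regret}: Apply \eqref{eq:forward}.
\end{proof}

If $\Reg_\A(t)=o(t)$, then for every $\delta>0$ it lies below an affine function of slope $\delta$. Its least concave majorant is therefore $o(t)$, and $\A'$ is uniformly stable without knowing the horizon.

Compactness serves here only to attain the infimum. For bounded affine losses on an arbitrary convex set, allow slack $\delta2^{-t}$ when choosing $p_t$ and replace $U_t$ by $U_t+\delta2^{-t}$. The same proof gives regret at most $\rho_t(q)+\delta$ and steps of length at most $4(\lambda_t+\delta2^{-t})$.

\subsection{Stability of the minimax algorithm}

For a fixed horizon the profile has infinite increments, so we need another way to compare consecutive potentials. The next lemma provides one, uniformly in the past losses.

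\begin{lemma}
\label{lem:loo}
For every class $\F$, every $n\ge1$ and every $Y$, we have $W_n(Y)\le W_{n-1}(Y)+V_n/n$. In particular $V_n/n$ is nonincreasing.
\end{lemma}
\begin{proof}
Let $\B$ attain $W_{n-1}(Y)$ within $\delta$, and let $\A$, with decisions $a_t$, attain $V_n$. Run $n$ copies of $\B$. Copy $j$ skips round $j$, never sees $\ell_j$, and proposes $p_t^j$ in each round $t\ne j$. Play
\[
p_t=\frac1n\Big(a_t+\sum_{j\ne t}p_t^j\Big)\in\K .
\]
For every $q$ and every $j$,
\[
\sum_{t\ne j}[\ell_t(p_t^j)-\ell_t(q)]-Y(q)\le W_{n-1}(Y)+\delta,
\qquad
\sum_{t=1}^n[\ell_t(a_t)-\ell_t(q)]\le V_n .
\]
Add these $n+1$ inequalities and divide by $n$. The result is
\[
\sum_{t=1}^n[\ell_t(p_t)-\ell_t(q)]-Y(q)\le W_{n-1}(Y)+\delta+V_n/n .
\]
Let $\delta\downarrow0$. The case $Y=0$ reads $(n-1)V_n\le nV_{n-1}$.
\end{proof}

To sum the resulting steps without a logarithm, we need the minimax regret to grow at least like a square root.

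\begin{lemma}
\label{lem:growth}
If $\F$ is symmetric, then $V_n\le4\sqrt{n/T}\,V_T$ for all $1\le n\le T$.
\end{lemma}
\begin{proof}
Restarting a minimax algorithm every $T$ rounds gives regret at most $\rho(t)=V_T(1+t/T)$ at every time $t$. Theorem~\ref{thm:anytime} yields an algorithm $\A'$ with this regret and with steps of length at most $4V_T/T$. In the $n$-round game, feed each loss to $\A'$ for $B$ consecutive rounds, and play the first decision that $\A'$ makes in each block. Comparing that decision with the others in its block gives
\[
BV_n\le\rho(Bn)+n\,\frac{B(B-1)}2\,\frac{4V_T}T .
\]
With $x=\sqrt{n/T}\le1$ and $B=\lceil1/x\rceil$, this becomes
\[
V_n\le V_T\big(1/B+(2B-1)x^2\big)\le V_T(3x+x^2)\le4xV_T.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:minimax}
Let $\F$ be symmetric and let $\A$ be any minimax algorithm for horizon $T$. Then $\US_\A(t)\le4V_{T-t}/(T-t)$ for $1\le t<T$, and
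\[
\Reg_\A(T)=V_T,\qquad\St_\A(T)\le32V_T,\qquad\FR_\A(T)\le33V_T .
\]
These bounds remain valid when $\A$ is given losses from $\Fb$.
\end{theorem}
\begin{proof}
\textbf{Regret}: Use \eqref{eq:follow} with $U_0(0)=V_T$.

\textbf{Stability}: Let $n=T-t\ge1$. The decision $p_t$ is admissible for $(W_{n+1},W_n)$ at $Y_{t-1}$, and $p_{t+1}$ is admissible for $(W_n,W_{n-1})$ at $Y_t$. By Lemmas~\ref{lem:stable} and~\ref{lem:loo},
\[
\nF{p_{t+1}-p_t}\le\frac{3V_{n+1}}{n+1}+\frac{V_n}n\le\frac{4V_n}n .
\]
By Lemma~\ref{lem:growth}, the sum of these steps is at most $16V_TT^{-1/2}\sum_{n<T}n^{-1/2}\le32V_T$.

\textbf{Forward Regret}: Apply \eqref{eq:forward}.
\end{proof}

By Theorem~\ref{thm:minimax} and \eqref{eq:forward}, a symmetric class has $V_T=o(T)$ if and only if its minimax algorithms are stable and have forward regret at most $o(T)$.

The bound on individual steps is weak only near the horizon. To remove this effect, run a minimax algorithm for horizon $T+m$ and stop after $T$ rounds. Every step is then at most $4V_m/m$, and the regret is at most $V_{T+m}\le V_T+mV_T/T$. If $V_T=o(T)$ and $m\to\infty$ slowly enough, all steps are $o(1)$ and the regret is $V_T+o(1)$.

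\section{Unified analysis of stability budgets}
\label{sec:budget}

For $S\ge0$, let $V_T(S)$ be the infimum of $\Reg_\A(T)$ over algorithms with $\St_\A(T)\le S$. We show that for a symmetric class the unconstrained values $V_1,V_2,\dots$ determine $V_T(S)$ up to constants. The upper bound applies the batching of \cite{SJT12} to a minimax algorithm, which we now know to be stable already.

\begin{lemma}
\label{lem:batch}
Let $\F$ be any class and let $1\le n\le T$.
\begin{enumerate}
\item[(a)] $V_T(S)\ge\lfloor T/n\rfloor\,(V_n-S)$.
\item[(b)] $V_T(S)\le2TV_n/n$ if $S\ge(n-1)D$. The same holds if $\F$ is symmetric and $S\ge32V_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\St_\A(T)\le S$ and $B=\lfloor T/n\rfloor$. In the $n$-round game, feed each loss $B$ times to $\A$ and play the first decision of each block. The distance from this decision to any other in its block is at most the movement within the block. Hence $BV_n\le\Reg_\A(Bn)+BS\le\Reg_\A(T)+BS$.

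(b) Let $B=\lceil T/n\rceil\le2T/n$. Run a minimax algorithm for horizon $n$, hold each of its decisions for $B$ rounds, and feed it the block averages, which lie in $\Fb$. By \eqref{eq:follow}, the regret at time $Bn$ is at most $BV_n$. By monotonicity, so is the regret at time $T$. The movement is at most $(n-1)D$, and in the symmetric case it is at most $32V_n$ by Theorem~\ref{thm:minimax}.
\end{proof}

\begin{theorem}
\label{thm:budget}
Let $\F$ be symmetric, $T\ge1$ and $S\ge0$. Let $m$ be the largest $n\in\{1,\dots,T\}$ with $V_n\le S$, and let $m=1$ if there is none. Then
\[
2^{-8}\,\frac{TV_m}m\ \le\ V_T(S)\ \le\ 2^{11}\,\frac{TV_m}m .
\]
\end{theorem}
\begin{proof}
\textbf{Upper bound}: Let $n=\max\{1,\lfloor2^{-14}m\rfloor\}$, so that $2^{-15}m\le n\le m$. If $n=1$, then $S\ge(n-1)D$. Otherwise $m>1$ and $n\le2^{-14}m$, so Lemma~\ref{lem:growth} gives $32V_n\le V_m\le S$. In both cases Lemmas~\ref{lem:batch}(b) and~\ref{lem:growth} give
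\[
V_T(S)\le\frac{2TV_n}n\le\frac{8TV_m}{\sqrt{nm}}\le2^{11}\,\frac{TV_m}m .
\]

\textbf{Lower bound}: If $m\ge T/128$, then $V_T(S)\ge V_m\ge2^{-7}TV_m/m$. Otherwise let $n=128m<T$. We have $V_{m+1}>S$ by the choice of $m$. Since $n\ge64(m+1)$, Lemma~\ref{lem:growth} gives $V_n\ge2V_{m+1}$. Thus $V_n-S\ge V_m$. Now apply Lemma~\ref{lem:batch}(a), with $\lfloor T/n\rfloor\ge T/(256m)$.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Lipschitz losses without convexity}
Let $\Cs$ be a compact metric space and let $\F$ consist of all $L$-Lipschitz functions on it. This class is symmetric. By Kantorovich--Rubinstein duality, \eqref{eq:weakest} is an equality for an optimal coupling of $p$ and $q$. Run the algorithm of Theorem~\ref{thm:anytime}, and draw $w_{t+1}$ given $w_t$ according to an optimal coupling of $p_t$ and $p_{t+1}$. If any randomized algorithm has expected regret at most a concave $\rho$, then for every $T$ and every fixed loss sequence,
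\[
\E\sum_{t=1}^T\ell_t(w_t)-\min_{w\in\Cs}\sum_{t=1}^T\ell_t(w)\le\rho(T),\qquad
\E\sum_{t=1}^T\operatorname{dist}(w_t,w_{t+1})\le\frac{4\rho(T)}L .
\]
This is the randomized form of the conversion theorem of \cite{SJT12} for the full Lipschitz class, with the regret bound unchanged.

\subsection{Online Convex Programming (OCP)}
Let $\Cs\subset\RR^d$ be compact and convex, and let the adversary play convex functions that are $L$-Lipschitz in a norm $\|\cdot\|$. Take $\K=\Cs$ and $\F=\{w\mapsto\langle g,w\rangle:\|g\|_*\le L\}$. This class is symmetric, and $\nF{w-w'}=L\|w-w'\|$.

A guarantee for the convex game holds for the subclass $\F$. Conversely, each convex $L$-Lipschitz loss extends to a convex $L$-Lipschitz function on $\RR^d$. It therefore has a subgradient $g_t$ at $w_t$ with $\|g_t\|_*\le L$, and $\ell_t(w_t)-\ell_t(q)\le\langle g_t,w_t-q\rangle$. Running our algorithms on these subgradients proves Theorems~\ref{thm:anytime}--\ref{thm:budget} for OCP. In particular, for every $\Cs$ and every norm, a \emph{deterministic} algorithm has exactly the minimax regret $V_T$ and satisfies $\sum_{t\le T}\|w_{t+1}-w_t\|\le32V_T/L$.

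\subsection{Binary classification}
Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have Littlestone dimension $d$, with $1\le d<\infty$. Let $\K$ be its closed convex hull in $[0,1]^{\mathcal X}$, and let $\ell_{x,y}(p)=|p(x)-y|$ for $y\in\{0,1\}$. The class is symmetric because $-\ell_{x,y}=\ell_{x,1-y}-1$. The loss distance is $\sup_x|p(x)-q(x)|$. It is known that $V_n\asymp\min\{n,\sqrt{dn}\}$ \cite{BPS09,ABDMNY21}. Theorem~\ref{thm:budget} then gives, for $S>0$ and with universal constants,
\[
V_T(S)\asymp\min\Big\{T,\ \sqrt{dT}+\frac{dT}S\Big\}.
\]

\section{Analysis of asymmetric loss classes}
\label{sec:lower}

The batching argument applies to any bounded class. We now show that in this generality it gives the best possible trade-off, even in the loss distance.

\begin{theorem}
\label{thm:lower}
Let $\rho:[1,\infty)\to[1,\infty)$ satisfy $\rho(1)=1$, with $\rho(x)/\sqrt x$ nondecreasing and $\rho(x)/x$ nonincreasing. There are a countable compact metric space $\Cs$ and a class of continuous losses $\Cs\to[0,1]$ such that, with $\K$ the set of distributions on $\Cs$, for all $T\ge1$ and $1\le S\le T$,
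\[
\frac{\rho(T)}8\le V_T\le5\rho(T),\qquad\qquad
\frac1{160}\,\frac{T\rho(S)}S\le V_T(S)\le10\,\frac{T\rho(S)}S .
\]
\end{theorem}

For $\rho(x)=x^\alpha$ with $1/2\le\alpha<1$, regret $O(T^\alpha)$ thus forces $\St_\A(T)=\Omega(T)$. Moreover, every algorithm has $\Reg_\A(T)+\St_\A(T)=\Omega(T^{1/(2-\alpha)})$. By \eqref{eq:weakest}, both conclusions hold for expected movement in any metric that makes the losses $1$-Lipschitz.

\subsection{The construction}

Small rewards will force the learner to follow a path down a binary tree. Additional losses of unit size, which we call tests, make every step along the path long in the loss distance. The difficulty is to keep the tests from raising the minimax regret. We achieve this by cutting the path into blocks and testing the last block of an action separately from its earlier blocks.

For each $k\ge1$, let $\Cs_k$ be a separate copy of the set of binary strings whose length is one of $k,2k,\dots,k^2$. For $w\in\Cs_k$, let $w^-$ be $w$ without its last $k$ bits. Let $P(w)$ be the set of nonempty prefixes of $w$, of all lengths, and put $Q(w)=P(w)\setminus P(w^-)$. Thus $|P(w)|\le k^2$ and $|Q(w)|=k$. Set
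\[
\epsilon_k=\rho(k^2)/k^2\in[1/k,1].
\]
Let $\Cs=\{o\}\cup\bigcup_k\Cs_k$, where $o$ is an additional null action. For each $k$ and each nonempty string $v$ of length at most $k^2$, define three \emph{gain} functions. They vanish outside $\Cs_k$, and on $\Cs_k$ they are
\[
f_v(w)=\epsilon_k\one[v\in P(w)],\qquad
g_v(w)=-\one[v\in P(w^-)],\qquad
h_v(w)=-1+\tfrac12\one[v\in Q(w)].
\]
We suppress $k$ in this notation. The losses are $1-f_v$ and the tests $-g_v$ and $-h_v$. They take values in $[0,1]$, so $D\le1$. Each gain has finite support, so it is continuous when $\Cs$ is the one-point compactification of $\bigcup_k\Cs_k$ with $o$ at infinity. Additive constants affect neither regret nor loss distance, and we work with gains from now on.

\subsection{The tests do not raise the regret}

The following lemma scales down the tests in a random gain. Afterwards their second moment is controlled by the small rewards, and yet no action has a larger mean gain than the best action had before.

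\begin{lemma}
\label{lem:trunc}
For each $k$ there is a map $\psi$ from $\Cs_k$ to a Euclidean space, with $\|\psi(w)\|_2\le\frac32k\epsilon_k$, that has the following property. Let $G$ be a random gain function with finitely supported law. Let $M=\max_{w\in\Cs}\E G(w)$, and let $\pi_k$ be the probability that $G$ is one of the functions $f_v$ belonging to $\Cs_k$. Then there is a random vector $Z$, determined by $G$, such that $\E\|Z\|_2^2\le7\pi_k$ and
\[
G(w)\le\langle Z,\psi(w)\rangle,\qquad\E\langle Z,\psi(w)\rangle\le M\qquad\text{for all }w\in\Cs_k .
\]
\end{lemma}
\begin{proof}
Write $\epsilon=\epsilon_k$ and $\pi=\pi_k$. The null action shows that $M\ge0$. If a function has several names, fix one of them. Let $I_v,J_v,H_v$ be the indicators that $G$ is the function named $f_v,g_v,h_v$ of $\Cs_k$. At most one of all these indicators is nonzero. Put $H=\sum_vH_v$ and $\eta=\E H$. Let $\gamma=1$ if $\eta\le2\epsilon\pi$, and $\gamma=2\epsilon\pi/\eta$ otherwise. In both cases $\gamma\eta\le2\epsilon\pi$.

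View $\Cs_k\cup\{\varnothing\}$ as a tree rooted at the empty string $\varnothing$, in which $u^-$ is the parent of $u$. Sums over $u\prec w$ range over the proper ancestors of $w$ other than the root, and sums over $u\preceq w$ also include $w$. The set $P(w)$ is the disjoint union of the sets $Q(u)$, $u\preceq w$. For $u\in\Cs_k$ define
\[
J(u)=\sum_{v\in Q(u)}J_v,\qquad\theta(u)=\E J(u),\qquad
a(u)=\epsilon\sum_{v\in Q(u)}\E I_v,\qquad b(u)=\frac\gamma2\sum_{v\in Q(u)}\E H_v .
\]

\textbf{A recursion on the tree}: Put $A(u)=0$ at the leaves. At every other node, including the root, put
\begin{equation}
\label{eq:rec}
A(u)=\max_{x:\,x^-=u}\Big\{a(x)+\max\{b(x),\,A(x)-\theta(x)\}\Big\}.
\end{equation}
Then $A\ge0$. The inner maximum chooses between stopping at $x$ and continuing below $x$, and it equals $b(x)$ at a leaf. Hence
\begin{equation}
\label{eq:root}
A(\varnothing)=\max_{w\in\Cs_k}\Big\{\sum_{u\preceq w}a(u)+b(w)-\sum_{u\prec w}\theta(u)\Big\}.
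\end{equation}
Let $c(x)=\min\{\theta(x),A(x)\}$, so that $A(x)-c(x)=\max\{A(x)-\theta(x),0\}$. Since $b\ge0$, replacing $\theta$ by $c$ does not change the right side of \eqref{eq:rec}. Therefore \eqref{eq:root} also holds with $c$ in place of $\theta$. Furthermore, at each non-leaf node,
\[
A(u)\le\max_{x:\,x^-=u}[a(x)+b(x)]+\sum_{x:\,x^-=u}[A(x)-c(x)].
\]
Sum this over all non-leaf nodes. The terms $A(x)$ with $x\ne\varnothing$ cancel. The sets $Q(x)$ and $Q(x')$ are disjoint whenever $x$ and $x'$ have different parents, so
\begin{equation}
\label{eq:charge}
A(\varnothing)+\sum_{x\in\Cs_k}c(x)\le\sum_{u\text{ non-leaf}}\ \max_{x:\,x^-=u}[a(x)+b(x)]\le\epsilon\pi+\frac{\gamma\eta}2\le2\epsilon\pi .
\end{equation}

\textbf{Scaling the tests}: Let $\kappa(u)=c(u)/\theta(u)\in[0,1]$, with $\kappa(u)=0$ if $\theta(u)=0$. For $w\in\Cs_k$ define
\[
G'(w)=\epsilon\sum_{v\in P(w)}I_v-\sum_{u\prec w}\kappa(u)J(u)+\gamma\Big(\frac12\sum_{v\in Q(w)}H_v-H\Big).
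\]
With $\kappa$ and $\gamma$ replaced by $1$, this expression is $G(w)$. The terms that we scaled are nonpositive, so $G(w)\le G'(w)$. By \eqref{eq:root} with $c$ in place of $\theta$,
\[
\E G'(w)\le A(\varnothing)-\gamma\eta .
\]
If $\gamma=1$, the right side equals $\max_{w\in\Cs_k}\E G(w)$ by \eqref{eq:root}. If $\gamma<1$, then $\gamma\eta=2\epsilon\pi$ and the right side is nonpositive by \eqref{eq:charge}. In both cases $\E G'(w)\le M$.

\textbf{Second moments}: We have $G'(w)=\langle Z,\psi(w)\rangle$, where
\begin{align*}
Z&=\Big((I_v)_v,\ \ \epsilon^{-1/2}\big(\kappa(u)J(u)\big)_u,\ \ \epsilon^{-1/2}\gamma\,(H_v)_v,\ \ \epsilon^{-1/2}\gamma H\Big),\\
\psi(w)&=\Big(\epsilon\one_{P(w)},\ \ -\epsilon^{1/2}\one_{\{u:\,u\prec w\}},\ \ \tfrac12\epsilon^{1/2}\one_{Q(w)},\ \ -\epsilon^{1/2}\Big).
\end{align*}
The map $\psi$ does not depend on the law of $G$. The variables $J(u)$ and $H$ take values in $\{0,1\}$, so \eqref{eq:charge} gives
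\[
\E\|Z\|_2^2\le\pi+\frac1\epsilon\sum_uc(u)+\frac{2\gamma\eta}\epsilon\le7\pi .
\]
Finally, $\|\psi(w)\|_2^2\le\epsilon^2k^2+\epsilon(k-1)+\epsilon k/4+\epsilon\le\frac94(k\epsilon)^2$, because $k\epsilon\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\textbf{Upper bounds}: We first recall the dual form of the value \cite{AABR09}. In \eqref{eq:bellman}, the supremum may be taken over finitely supported distributions $\mu$ on $\F$. The objective is then affine in both arguments and continuous in $p$, which ranges over a compact convex set. The minimax theorem \cite{Fan53} gives
\[
W_n(Y)=\sup_\mu\Big\{\min_p\E_{\ell\sim\mu}\ell(p)+\E_{\ell\sim\mu}W_{n-1}(Y+\ell)\Big\}.
\]
Unrolling this identity and passing to gains, we obtain
\begin{equation}
\label{eq:dual}
V_T=\sup\ \E\max_{w\in\Cs}\sum_{t=1}^T[G_t(w)-M_t],\qquad M_t=\max_{w\in\Cs}\E_{t-1}G_t(w)\ge0 .
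\end{equation}
The supremum is over finitely supported laws of $(G_1,\dots,G_T)$, and $\E_{t-1}$ denotes expectation given $G_1,\dots,G_{t-1}$.

Fix such a law. For each $k$ with $k^2\le T$, apply Lemma~\ref{lem:trunc} to the conditional law of $G_t$, obtaining $Z_{t,k}$. Let $X_k=\sum_t(Z_{t,k}-\E_{t-1}Z_{t,k})$, and let $X$ be the concatenation of the vectors $X_k$. Martingale differences are orthogonal, and $\sum_k\pi_k\le1$ in each round. Hence $\E\|X\|_2^2\le7T$. For $w\in\Cs_k$ with $k^2\le T$,
\[
\sum_{t=1}^T[G_t(w)-M_t]\le\langle X_k,\psi(w)\rangle\le\frac32\,\frac{\rho(k^2)}k\,\|X\|_2\le\frac32\,\frac{\rho(T)}{\sqrt T}\,\|X\|_2 .
\]
For $w\in\Cs_k$ with $k^2>T$, the sum is at most $\epsilon_kT\le\rho(T)$. For $w=o$ it is at most $0$. Therefore \eqref{eq:dual} gives
\[
V_T\le\big(1+\tfrac32\sqrt7\big)\rho(T)\le5\rho(T).
\]
Lemma~\ref{lem:batch}(b) with $n=\lceil S\rceil$ now gives $V_T(S)\le10T\rho(n)/n\le10T\rho(S)/S$.

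\textbf{Lower bounds}: Fix an algorithm $\A$ and positive integers $k$ and $B$ with $nB\le T$, where $n=k^2$. Draw $z\in\{0,1\}^n\subseteq\Cs_k$ uniformly before play. Let $v_i$ be its prefix of length $i$, and let $v_i'$ be $v_i$ with the last bit flipped. In phase $i=1,\dots,n$, the adversary plays the gain $f_{v_i}$ for $B$ rounds. The action $z$ gains $\epsilon_kBn$ in total.

Let $\Delta_i(w)=\one[v_i\in P(w)]-\one[v_i'\in P(w)]$ on $\Cs_k$, and $\Delta_i=0$ elsewhere. Then
\[
f_{v_i}\le\frac{\epsilon_k}2(1+\Delta_i),\qquad
\Delta_i=g_{v_i'}-g_{v_i}+2h_{v_i}-2h_{v_i'} .
\]
The identity implies $|\Delta_i(p)-\Delta_i(q)|\le6\nF{p-q}$. The first decision $p$ of phase $i$ depends only on $z_1,\dots,z_{i-1}$, and flipping $z_i$ changes the sign of $\Delta_i$. So $\E\Delta_i(p)=0$. Let $S_i$ be the total movement between consecutive rounds within phase $i$. The learner's expected gain in that phase is then at most $\epsilon_kB(\frac12+3\E S_i)$. By monotonicity of the regret,
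\begin{equation}
\label{eq:lb}
\Reg_\A(T)\ge\Reg_\A(nB)\ge\epsilon_kB\Big(\frac n2-3\,\E\sum_{i=1}^nS_i\Big).
\end{equation}

First take $B=1$ and $k=\lfloor\sqrt T\rfloor$. Then every $S_i$ is zero, $n\ge T/4$, and $\epsilon_k\ge\rho(T)/T$. Thus $V_T\ge\rho(T)/8$. If $T/20<S\le T$, this already gives $V_T(S)\ge\rho(T)/8\ge T\rho(S)/(160S)$.

Now let $1\le S\le T/20$ and $\St_\A(T)\le S$. Take $k=\lceil\sqrt{12S}\rceil$, so that $12S\le n\le20S\le T$. Take $B=\lfloor T/n\rfloor\ge T/(2n)$. By \eqref{eq:lb},
\[
\Reg_\A(T)\ge\frac{\epsilon_kBn}4\ge\frac{T\rho(n)}{8n}\ge\frac{T\rho(S)}{160S}.\qedhere
\]
\end{proof}

For a single horizon $T$, the proof needs only $o$ and the sets $\Cs_k$ with $k^2\le T$. The example is then a linear problem over a finite-dimensional simplex, whose dimension grows with $T$.

\section{Conclusion}
\label{sec:conclusion}

For symmetric loss classes, the stability guaranteed by Saha, Jain and Tewari can be obtained with no increase in the regret bound, and with movement of the same order as that bound. The exact minimax algorithm has this property without modification, and the unconstrained minimax values determine the optimal regret under every movement budget. For general classes, the polynomial loss caused by batching is unavoidable.

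Several questions remain. Our algorithms use conditional values of the game, and we make no claim about computing them efficiently. Theorem~\ref{thm:lower} covers rates of at least $\sqrt T$. By Lemma~\ref{lem:growth}, no nontrivial symmetric class has a smaller rate, but asymmetric classes with curved losses do, and we do not know their worst-case trade-off. Finally, symmetry is sufficient for lossless stabilization but not necessary, as convex Lipschitz losses show. A condition that is both necessary and sufficient remains to be found.

{\small
\begin{thebibliography}{99}
\bibitem{AABR09} J.~Abernethy, A.~Agarwal, P.~L. Bartlett, and A.~Rakhlin. A stochastic view of optimal regret through minimax duality. In \emph{COLT}, 2009.
\bibitem{ABDMNY21} N.~Alon, O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor, and E.~Yogev. Adversarial laws of large numbers and optimal regret in online classification. In \emph{STOC}, 2021.
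\bibitem{AT18} J.~Altschuler and K.~Talwar. Online learning over a finite action set with limited switching. In \emph{COLT}, 2018.
\bibitem{ADT12} R.~Arora, O.~Dekel, and A.~Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. In \emph{ICML}, 2012.
\bibitem{BPS09} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.
\bibitem{BC81} P.~B\'enilan and M.~G. Crandall. Regularizing effects of homogeneous evolution equations. In \emph{Contributions to Analysis and Geometry}. Johns Hopkins University Press, 1981.
\bibitem{BS20} K.~Bhatia and K.~Sridharan. Online learning with dynamics: a minimax perspective. In \emph{NeurIPS}, 2020.
\bibitem{BE02} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2:499--526, 2002.
\bibitem{CYLK20} L.~Chen, Q.~Yu, H.~Lawrence, and A.~Karbasi. Minimax regret of switching-constrained online convex optimization: no phase transition. In \emph{NeurIPS}, 2020.
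\bibitem{DG22} C.~Daskalakis and N.~Golowich. Fast rates for nonparametric online learning: from realizability to learning in games. In \emph{STOC}, 2022.
\bibitem{DDKP14} O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres. Bandits with switching costs: $T^{2/3}$ regret. In \emph{STOC}, 2014.
\bibitem{Fan53} K.~Fan. Minimax theorems. \emph{Proc.\ Natl.\ Acad.\ Sci.\ USA}, 39:42--47, 1953.
\bibitem{FRS15} D.~J. Foster, A.~Rakhlin, and K.~Sridharan. Adaptive online learning. In \emph{NIPS}, 2015.
\bibitem{FRS18} D.~J. Foster, A.~Rakhlin, and K.~Sridharan. Online learning: sufficient statistics and the Burkholder method. In \emph{COLT}, 2018.
\bibitem{GSJ24} K.~Gatmiry, J.~Schneider, and S.~Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.
\bibitem{KV05} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J.\ Comput.\ Syst.\ Sci.}, 71:291--307, 2005.
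\bibitem{Pis75} G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J.\ Math.}, 20:326--350, 1975.
\bibitem{RSS12} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Relax and localize: from value to algorithms. arXiv:1204.0870, 2012.
\bibitem{RB11} S.~Ross and J.~A. Bagnell. Stability conditions for online learnability. arXiv:1108.3154, 2011.
\bibitem{SJT12} A.~Saha, P.~Jain, and A.~Tewari. The interplay between stability and regret in online learning. arXiv:1211.6158, 2012.
\bibitem{SSSS10} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 11:2635--2670, 2010.
\bibitem{SST11} N.~Srebro, K.~Sridharan, and A.~Tewari. On the universality of online mirror descent. In \emph{NIPS}, 2011. arXiv:1107.4080.
\bibitem{WWYZ21} G.~Wang, Y.~Wan, T.~Yang, and L.~Zhang. Online convex optimization with continuous switching constraint. In \emph{NeurIPS}, 2021. arXiv:2103.11370.
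\bibitem{ZCP22} Z.~Zhang, A.~Cutkosky, and I.~Ch. Paschalidis. Optimal comparator adaptive online learning with switching cost. In \emph{NeurIPS}, 2022.
\end{thebibliography}}

\end{document}
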